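\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{microtype}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ALG}{\operatorname{ALG}}
\newcommand{\REL}{\operatorname{REL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Clustering with Any Monotone Norm:\\ A Constant Approximation for Most $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In norm $k$-clustering, we choose $k$ centers in a metric space to minimize a
monotone norm of the vector of distances to the centers, or of their $p$-th
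powers for a fixed $p$. This class contains socially fair $k$-means, which has
no polynomial-time constant approximation unless $\mathrm P=\mathrm{NP}$. We
show that on every instance the difficulty is confined to few values of $k$.
Given a value oracle for the norm, a deterministic polynomial-time algorithm
orders the points so that, for all $K$ and $\delta$, the first $k$ points are an
$O(1/\delta)$-approximation for all but a $\delta$ fraction of
$k\in\{K,\ldots,2K-1\}$. They are also an $O(\sqrt k)$-approximation for every
$k$. No additional centers are used.

For constant $\delta$, the factor $1/\delta$ is optimal unless
$\mathrm P=\mathrm{NP}$, already for socially fair $k$-means. Among algorithms
making polynomially many oracle queries, it is optimal down to $\delta$ of order
$\sqrt{(\log K)/K}$, and $\sqrt k$ is optimal up to a factor $O(\sqrt{\log k})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

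Let $(X,d)$ be a metric space with $n$ points, let $p\ge1$ be a fixed integer,
and let $f$ be a norm on $\R^X$ that is \emph{monotone}, meaning that
$f(v)\le f(v')$ whenever $0\le v\le v'$. In the \emph{norm $k$-clustering}
problem, we look for a set $C\subseteq X$ of at most $k$ centers minimizing
\[
  \phi(C)=f\Bigl(\bigl(d(x,C)^p\bigr)_{x\in X}\Bigr),
  \qquad d(x,C)=\min_{c\in C}d(x,c).
\]
We denote the minimum by $\OPT^k$. The norms $\ell_1$ and $\ell_\infty$ give
$k$-median, $k$-means, and $k$-center. Since $f$ need not be symmetric, the
problem also covers objectives in which the identity of a point matters. The
best-known example is \emph{socially fair $k$-means}. There we are given $m$
groups, described by weights $w_1,\ldots,w_m\colon X\to\R_{\ge0}$ with each
point having positive weight in some group, and the objective is
\[
  \phi(C)=\max_{1\le j\le m}\ \sum_{x\in X}w_j(x)\,d(x,C)^2 .
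\]
Other examples are stochastic $k$-center, cascaded-norm clustering, and
$k$-means against the worst weighting from a convex uncertainty set.

These problems are much harder than $k$-means. Under a standard complexity
assumption, the best polynomial-time ratio for socially fair clustering is
$\Theta(\log m/\log\log m)$ \cite{BCMN14,MV21}. For some cascaded norms, the
conditional lower bounds are polynomial in $k$ \cite{CMV22}.

Rozho\v{n} \cite{Roz26} recently studied clustering in a \emph{budget-smoothed}
model. The instance and a number $K$ are worst-case, but the budget is drawn
afterwards as
\begin{equation}\label{eq:experiment}
  k\sim\operatorname{Unif}(\{K,\ldots,2K-1\}),
\end{equation}
and both the algorithm and the optimum use $k$ centers. He proved that
$k$-means++, whose worst-case expected ratio is $\Theta(\log k)$ \cite{AV07}, is
then an $O(1)$-approximation with constant probability.

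That theorem concerns one algorithm for a problem that already has constant
approximations. We ask whether a random budget changes what efficient algorithms
can achieve at all. It does: every monotone norm admits a constant approximation
for $99\%$ of the budgets. As with $k$-means++, all the solutions are prefixes
of one sequence.

\begin{theorem}\label{thm:main}
Fix $p$. There is a deterministic polynomial-time algorithm that, given $(X,d)$
and a value oracle for a monotone norm $f$, outputs an ordering $c_1,\ldots,c_n$
of $X$ whose prefix costs $\ALG^k=\phi(\{c_1,\ldots,c_k\})$ satisfy the
following.
\begin{enumerate}[label=(\roman*)]
\item For every $K\ge1$ and $\lambda>0$,
\[
  \bigl|\{k\le K:\ALG^k>\lambda\OPT^k\}\bigr|\le 32^{p+1}\,\frac K\lambda .
\]
\item For every $k$, we have $\ALG^k=O(\sqrt k)\cdot\OPT^k$.
\end{enumerate}
\end{theorem}

Here and below, hidden constants depend only on $p$. For $k\ge n$ both costs are
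zero, and we regard their ratio as $1$. By part (i), the ratio in
\eqref{eq:experiment} is $O(1/\delta)$ with probability at least $1-\delta$.
This bound does not depend on $K$, $n$, the number of groups, or the norm.

We prove part (i) with $\OPT^k$ replaced by the value of a convex relaxation, so
the algorithm can also recognize good budgets. For instance, given a target $k$
and $\eps\in(0,1)$, it finds a budget $k'\in((1-\eps)k,k]$ together with a
certified $O(1/\eps)$-approximation of $\OPT^{k'}$ that uses $k'$ centers.

The next two theorems show that the tradeoff is the right one. Both use the
\emph{uniform metric}, in which distinct points are at distance $1$, so they
hold for every $p$. In their statements, $\ALG^k$ is the cost of the at most $k$
centers returned by the algorithm in question. Its solutions need not be nested.

\begin{theorem}\label{thm:np}
Assume $\mathrm P\ne\mathrm{NP}$ and fix an integer $q\ge2$. For every
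deterministic polynomial-time algorithm for socially fair $k$-means, there are
instances with arbitrarily large $n$ on which
\[
  \frac{\ALG^{n-r}}{\OPT^{n-r}}\ge\frac n{3r}
  \qquad\text{for all integers $r$ with } \frac nq\le r<n .
\]
\end{theorem}

\begin{theorem}\label{thm:oracle}
Let $n\ge2$, $Q\ge1$, and $h=\lceil\sqrt{n\log_2(nQ)}\,\rceil$. For every
randomized algorithm that makes at most $Q$ oracle queries in total, there is a
monotone norm on the $n$-point uniform metric such that, with probability at
least $1-1/n$,
\[
  \frac{\ALG^{n-r}}{\OPT^{n-r}}\ge\frac n{6r}
  \qquad\text{for all integers $r$ with } h\le r<n .
\]
\end{theorem}

To compare these bounds with Theorem~\ref{thm:main}, put $K=\lceil n/2\rceil$.
All budgets $n-r$ with $1\le r\le n/2$ then lie in the range of
\eqref{eq:experiment}. For a constant $\lambda\ge1$, Theorem~\ref{thm:np} with
$q\ge6\lambda$ gives $\Omega(K/\lambda)$ budgets in this range whose ratio
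exceeds $\lambda$. For polynomial $Q$, Theorem~\ref{thm:oracle} gives the same
conclusion for $\lambda$ up to a small multiple of $\sqrt{K/\log K}$, where the
multiple depends on the degree of the polynomial. Part (ii) shows that no such
conclusion is possible beyond $\lambda=O(\sqrt K)$.

\subsection{Related work}

\paragraph{Guarantees for a prescribed budget.}
Chakrabarty and Swamy \cite{CS19} gave a constant approximation for monotone
\emph{symmetric} norms of the distances. General monotone norms were studied in
\cite{ABB23}, which gives approximation schemes with running time exponential in
$k$ for several classes of metrics. Socially fair clustering appears as robust
$k$-median in \cite{AGGN10} and was proposed as a fairness objective in
\cite{ABV21,GSV21}. Makarychev and Vakilian \cite{MV21} proved the upper bound
$O(\log m/\log\log m)$. The matching lower bound of \cite{BCMN14} holds unless
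$\mathrm{NP}\subseteq\bigcap_{\eta>0}\mathrm{DTIME}(2^{n^\eta})$. Constant ratios
are known in time exponential in $k$ \cite{GJ21} or when $m$ is fixed
\cite{GSV22}. For an inner $\ell_a$ norm and an outer $\ell_b$ norm with
$a\ge b$, Chlamt\'a\v{c}, Makarychev, and Vakilian \cite{CMV22} obtained the
ratio $O(k^{(a-b)/(2ab)})$, which is $O(\sqrt k)$ in the extreme case. We are
not aware of an earlier $O(\sqrt k)$ bound for all monotone norms.

\paragraph{Additional centers.}
The filtering technique of Lin and Vitter \cite{LV92} compares a solution with
$(1+\eps)k$ centers to $\OPT^k$. For socially fair clustering it gives the ratio
$O(1/\eps)$ \cite{ABV21,MV21}, and $k+m$ centers also suffice for a constant
ratio \cite{GSV22}. These results give a true approximation at the budgets where
the optimum changes slowly. There may be no such budgets, since
$\OPT^{(1-\eps)k}/\OPT^k$ can be arbitrarily large for all $k$ in the range at
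once.

\paragraph{Varying the budget.}
The closest work is \cite{Roz26}. We take from it the model, as well as the idea
of summing ratios of costs over geometric cost scales. Budget-smoothed analysis
was introduced for submodular maximization by Rubinstein and Zhao \cite{RZ22}.
An earlier relative is Young's loose competitiveness \cite{You94}, which
evaluates a paging algorithm on most cache sizes. Sequences of centers that are
good for every prefix go back to Mettu and Plaxton \cite{MP03}. We use the
nesting argument of \cite{CKNY08,LNRW10}.

\subsection{The proof, in a nutshell}

We start from the natural convex relaxation. For a prescribed $k$ it is weak. On
$k+1$ equidistant points with $f=\ell_\infty$, it closes a $1/(k+1)$ fraction of
every point and pays $k+1$ times less than the optimum. Notice, however, that
once we pay the integral price in this example, one center is enough. A large
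gap at one budget comes with a solution that uses far fewer centers.

This is a general phenomenon. We round a fractional solution with $k$ centers
to a family of sets $S_u$, $u\in(0,1]$. In $S_u$, \emph{every} point pays at
most $O(1/u)$ times its fractional cost, so the same bound holds for every
monotone norm. Moreover, the average size of $S_u$ is at most $k$. Hence, if
losing a factor $\lambda$ still leaves us with $r$ centers too many, then losing
larger factors saves about $\lambda r$ centers on average.

We now collect the rounded solutions of all budgets and use, for each $k$, the
cheapest one that fits. This gives a nonincreasing cost curve. By the previous
paragraph, $r$ bad budgets at one cost scale force a stretch of about $\lambda r$
budgets on which the curve is nearly flat. There are only $K$ budgets, and a
geometric sum shows that each is charged $O(1/\lambda)$ over all scales. Thus
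$O(K/\lambda)$ budgets are bad.

\section{Preliminaries}\label{sec:preliminaries}

We write $e_x$ for the unit vector of $x\in X$ and $\one_P$ for the indicator
vector of $P\subseteq X$. We repeatedly use $(s+t)^p\le2^{p-1}(s^p+t^p)$ for
$s,t\ge0$. The oracle returns $f(v)$ for a given $v$, and we treat its answers
as exact. Polynomial time means polynomial in $n$, in the encoding length of the
distances, and in $\max_x|\log f(e_x)|$.

Restricting the centers to $X$ affects only the constants. If $X$ lies in a
larger space such as $\R^D$, then moving every center to its nearest point of
$X$ at most doubles each $d(x,C)$. If the centers must come from a given set
$F$, then moving the centers of $C\subseteq X$ to their nearest points of $F$
gives a set $C'$ with $d(x,C')\le2d(x,C)+d(x,F)$, and no feasible solution is
closer to $x$ than $d(x,F)$. Repeated points can be merged by restricting $f$ to
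the vectors that agree on all copies.

For $1\le k<n$, a \emph{fractional solution with budget $k$} consists of numbers
$y_c$ and $z_{xc}$, for $x,c\in X$, such that
\[
  0\le z_{xc}\le y_c\le1,\qquad \sum_{c\in X}z_{xc}=1,\qquad
  \sum_{c\in X}y_c\le k .
\]
Its \emph{cost vector} $R$ is given by $R_x=\sum_cz_{xc}\,d(x,c)^p$. Let $\REL^k$
be the minimum of $f(R)$. It is nonincreasing in $k$, and
\begin{equation}\label{eq:relaxation}
  \REL^k\le\OPT^k .
\end{equation}

Since $\sum_x(1-z_{xx})\ge n-k\ge1$, some $x$ has $R_x\ge d_{\min}^p/n$, where
$d_{\min}$ is the smallest positive distance. Therefore
$\REL^k\ge(d_{\min}^p/n)\min_xf(e_x)>0$. Also, $f(v)\le\sum_x|v_x|f(e_x)$. The
ellipsoid method minimizes a Lipschitz convex function, given by a value oracle,
over an explicit polytope to within additive error $\eta$, in time polynomial in
the input size and $\log(1/\eta)$ \cite{GLS88}. For every $k<n$, we can thus
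compute in polynomial time a fractional solution with
\begin{equation}\label{eq:computed}
  f(R)\le2\REL^k .
\end{equation}
Throughout, we put $\gamma=4^{p+1}$.

\section{Analysis}\label{sec:analysis}

\subsection{Meeting the budget on average}\label{sec:rounding}

Our rounding uses the filtering step and the nearest-neighbor forest of
Charikar, Guha, Tardos, and Shmoys \cite{CGTS02}, which also underlie
\cite{MV21,CMV22}. We then close centers according to one common threshold.

\begin{lemma}\label{lem:rounding}
Given a fractional solution with budget $k$ and cost vector $R$, we can compute
in polynomial time a nested family of nonempty sets $S_u\subseteq X$,
$u\in(0,1]$, such that
\begin{equation}\label{eq:rounding}
  \int_0^1|S_u|\,du\le k
  \qquad\text{and}\qquad
  d(x,S_u)^p\le\frac{\gamma R_x}u\quad\text{for all $x$ and $u$}.
\end{equation}
In particular, $\phi(S_u)\le\gamma f(R)/u$.
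\end{lemma}

\begin{proof}
Start with $S=\emptyset$ and scan the points in nondecreasing order of $R_x$. If
some $c\in S$ satisfies $d(x,c)^p\le2^{p+2}R_x$, put $\pi(x)=c$. Otherwise, add
$x$ to $S$ and put $\pi(x)=x$. At the end,
\begin{equation}\label{eq:near}
  d(x,\pi(x))^p\le2^{p+2}R_x
  \qquad\text{and}\qquad R_{\pi(x)}\le R_x
\end{equation}
for every $x$, while distinct $c,c'\in S$ satisfy
\begin{equation}\label{eq:far}
  d(c,c')^p>2^{p+2}\max\{R_c,R_{c'}\}.
\end{equation}
If $|S|\le k$, we take $S_u=S$ for all $u$. From now on, let $r=|S|-k\ge1$.

Order the unordered pairs of points of $S$ by distance, breaking ties in a fixed
way. For $c\in S$, let $\{c,\nu(c)\}$ be the first pair containing $c$, and put
\[
  \Delta_c=d(c,\nu(c)),\qquad
  B_c=\{v\in X:d(c,v)<\Delta_c/2\},\qquad
  \eps_c=\sum_{v\notin B_c}z_{cv}.
\]
The definition of $R_c$ and \eqref{eq:far} give
\begin{equation}\label{eq:eps}
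  \eps_c\le\frac{2^pR_c}{\Delta_c^p}<\frac14 .
\end{equation}
The balls $B_c$ are disjoint, because $d(c,c')\ge(\Delta_c+\Delta_{c'})/2$. Since
$1-\eps_c\le\sum_{v\in B_c}y_v$, we get $\sum_{c\in S}(1-\eps_c)\le k$. Hence
\[
  \sum_{c\in S}\eps_c\ge r
  \qquad\text{and}\qquad |S|\le\frac{4k}3 .
\]

The edges $\{c,\nu(c)\}$ form a forest: on a cycle, the edge that comes last in
our order would be chosen by neither endpoint. Color the forest properly with
two colors. One color class $A$ satisfies
\begin{equation}\label{eq:class}
  \sum_{c\in A}\eps_c\ge\frac r2 .
\end{equation}
Define
\[
  S_u=S\setminus\{c\in A:u\le2\eps_c\}.
\]
This set contains the other color class, so it is nonempty. By \eqref{eq:eps}
and \eqref{eq:class},
\[
  \int_0^1|S_u|\,du=|S|-2\sum_{c\in A}\eps_c\le|S|-r=k .
\]

Finally, fix $x$ and $u$, and let $c=\pi(x)$. If $c\in S_u$, the distance bound
follows from \eqref{eq:near}. Otherwise $\nu(c)\in S_u$ and $\eps_c\ge u/2$. Then
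\eqref{eq:eps} and \eqref{eq:near} give $\Delta_c^p\le2^{p+1}R_x/u$, and
\[
  d(x,S_u)^p\le2^{p-1}\bigl(d(x,c)^p+\Delta_c^p\bigr)
  \le2^{2p+1}R_x+\frac{2^{2p}R_x}u\le\frac{\gamma R_x}u . \qedhere
\]
\end{proof}

\subsection{Counting the bad budgets}\label{sec:counting}

The next lemma turns solutions that meet each budget on average into solutions
that meet most budgets exactly. It involves no geometry. In our application,
$a_j$ is the cost of the best solution found with at most $j$ centers, $b_k$ is a
multiple of $\REL^k$, and $s_k(u)=|S_u|$.

\begin{lemma}\label{lem:counting}
Let $a_1\ge\cdots\ge a_K>0$ and $b_1\ge\cdots\ge b_K>0$. Suppose that for every
$k\le K$ there is a step function $s_k\colon(0,1]\to\{1,2,\ldots\}$ such that
\[
  \int_0^1s_k(u)\,du\le k
  \qquad\text{and}\qquad
  a_j\le\frac{b_k}u\quad\text{whenever }s_k(u)\le j\le K .
\]
Then for every $\lambda>0$, at most $4K/\lambda$ indices $k$ satisfy
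$a_k>\lambda b_k$.
\end{lemma}

\begin{proof}
For $\tau>0$, put
\[
  N(\tau)=|\{j:a_j>\tau\}|,\qquad M(\tau)=|\{j:b_j>\tau\}| .
\]
We first show that
\begin{equation}\label{eq:level}
  \sum_{j=1}^K\max\Bigl\{0,\,1-\frac\tau{a_j}\Bigr\}
  =\int_0^1N(\tau/u)\,du\le M(\tau).
\end{equation}
The equality holds because $j$ is counted by $N(\tau/u)$ exactly when
$u>\tau/a_j$. The inequality is clear if $M(\tau)=K$. Otherwise, the index
$k=M(\tau)+1$ has $b_k\le\tau$. Every $j\ge s_k(u)$ then satisfies
$a_j\le\tau/u$, so $N(\tau/u)\le s_k(u)-1$. Integrating bounds the left side by
$k-1=M(\tau)$.

Keeping only the terms with $a_j>\lambda\tau/2$ in \eqref{eq:level}, we obtain
\begin{equation}\label{eq:one-scale}
  N(\lambda\tau/2)-M(\tau)\le\sum_{j:\,a_j>\lambda\tau/2}\frac\tau{a_j}.
\end{equation}

Call $k$ bad if $a_k>\lambda b_k$. Assign each bad $k$ to the number
$\tau\in\{2^i:i\in\mathbb Z\}$ with $\tau/2<b_k\le\tau$. Then
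$a_k>\lambda\tau/2$, and the monotonicity of both sequences gives
\[
  M(\tau)<k\le N(\lambda\tau/2).
\]
Thus the number of bad indices assigned to $\tau$ is at most the right side of
\eqref{eq:one-scale}. Summing over $\tau$ and exchanging the sums, the number of
bad indices is at most
\[
  \sum_{j=1}^K\ \sum_{i:\,2^i<2a_j/\lambda}\frac{2^i}{a_j}
  \le\sum_{j=1}^K\frac4\lambda=\frac{4K}\lambda . \qedhere
\]
\end{proof}

The sum in \eqref{eq:one-scale} is the counterpart of the quantity
$\sum_{i<t}\OPT^t/\OPT^i$, which bounds the number of wasted $k$-means++ centers
in \cite{Roz26}. Here it is evaluated on the algorithm's own cost curve.

\subsection{A bound for the remaining budgets}\label{sec:every}

The rounding of Lemma~\ref{lem:rounding} works well for a prescribed budget when
the excess $r$ is large. When $r$ is small, we can afford to pay for each closed
center separately. We select these centers using Plesn\'ik's algorithm for
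weighted $k$-center \cite{Ple87}.

\begin{lemma}\label{lem:every}
For every $k<n$, we can compute in polynomial time a set of at most $k$ centers
with cost $O(\sqrt k)\cdot\OPT^k$.
\end{lemma}

\begin{proof}
Take a fractional solution satisfying \eqref{eq:computed}, so that
$f(R)\le2\OPT^k$, and use the notation from the proof of
Lemma~\ref{lem:rounding}. If $|S|\le k$, then $S$ has cost $O(\OPT^k)$.
Otherwise $r=|S|-k\ge1$. We construct two solutions, with ratios $O(k/r)$ and
$O(r)$. The cheaper one proves the lemma.

For the first solution, let $u=r/(2|S|)$ and $t=|S\setminus S_u|$. By
\eqref{eq:class} and \eqref{eq:eps},
\[
  \frac r2\le\sum_{c\in A}\eps_c\le\frac t4+|S|\cdot\frac u2=\frac t4+\frac r4 .
\]
Hence $t\ge r$ and $|S_u|\le k$. Since $|S|\le4k/3$, we have
$\phi(S_u)\le\gamma f(R)/u=O(k/r)\cdot\OPT^k$.

For the second solution, give each $c\in S$ the weight
$\omega_c=f(\one_{\pi^{-1}(c)})>0$. Let $C^\star$ be an optimal set of centers.
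By \eqref{eq:near}, every $x\in\pi^{-1}(c)$ satisfies
\[
  d(c,C^\star)^p\le2^{p-1}\bigl(2^{p+2}R_x+d(x,C^\star)^p\bigr).
\]
Applying $f$ to this coordinatewise inequality gives
\begin{equation}\label{eq:single}
  \omega_c\,d(c,C^\star)^p\le2^{p-1}(2^{p+3}+1)\OPT^k\le\beta,
  \qquad\text{where }\beta=2\gamma\OPT^k .
\end{equation}

Put $\tau=2^p\beta$. Start with $T=\emptyset$, scan $S$ in nonincreasing order of
weight, and add $c$ to $T$ if $T$ is empty or $\omega_c\,d(c,T)^p>\tau$. Suppose
that $c$ is added before $c'$ and that they have a common nearest center in
$C^\star$. Then $\omega_c\ge\omega_{c'}$, and \eqref{eq:single} gives
$d(c,c')\le2(\beta/\omega_{c'})^{1/p}$. This contradicts the addition of $c'$.
Therefore $|T|\le k$.

Add arbitrary points of $S$ until $|T|=k$. Exactly $r$ points of $S$ remain
outside $T$, and each has $\omega_c\,d(c,T)^p\le\tau$. Using
$d(x,T)\le d(x,\pi(x))+d(\pi(x),T)$ and the triangle inequality for $f$, we get
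\[
  \phi(T)\le2^{p-1}\Bigl(2^{p+2}f(R)+\sum_{c\in S\setminus T}\omega_c\,d(c,T)^p\Bigr)
  =O(r)\cdot\OPT^k .
\]
We do not know $\tau$, but the scan is unchanged if $\tau$ is rounded down to the
nearest value $\omega_c\,d(c,c')^p$ with $c,c'\in S$, possibly $c=c'$. We try all
these values and keep the cheapest outcome with at most $k$ centers.
\end{proof}

\subsection{Arranging the centers in one sequence}\label{sec:nesting}

The following argument is known for $k$-median \cite{CKNY08,LNRW10}. We check
that it applies to our objectives.

\begin{lemma}\label{lem:nesting}
Let $A_1,\ldots,A_n\subseteq X$ be nonempty sets with $|A_k|\le k$, $A_n=X$, and
$\phi(A_1)\ge\cdots\ge\phi(A_n)$. We can compute in polynomial time an ordering
of $X$ whose first $k$ points have cost at most $8^p\phi(A_k)$ for every $k$.
\end{lemma}

\begin{proof}
For $v\ge0$, let $g(v)=f((v_x^p)_{x\in X})^{1/p}$. This function is monotone and
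positively homogeneous. The set $\{v\ge0:g(v)\le1\}$ is convex, because $f$ is
monotone and convex. Hence $g$ is subadditive. Put
$\psi(C)=\phi(C)^{1/p}=g(d(\cdot,C))$.

Given nonempty $A,T\subseteq X$, replace each point of $A$ by a nearest point of
$T$. Call the resulting set $T'\subseteq T$ the projection of $A$ to $T$. If
$a\in A$ is nearest to $x$, then
$d(x,T')\le d(x,a)+d(a,T)\le2d(x,A)+d(x,T)$. Thus
\begin{equation}\label{eq:projection}
  |T'|\le|A|
  \qquad\text{and}\qquad
  \psi(T')\le2\psi(A)+\psi(T).
\end{equation}

Let $k_1=1$. While $k_i<n$, let $k_{i+1}$ be the smallest $k>k_i$ with
$\psi(A_k)\le\psi(A_{k_i})/2$. Since $\psi(A_n)=0$, this process ends with some
$k_\ell=n$. Put $T_\ell=X$, and for $i=\ell-1,\ldots,1$ let $T_i$ be the
projection of $A_{k_i}$ to $T_{i+1}$. By \eqref{eq:projection},
\[
  |T_i|\le k_i
  \qquad\text{and}\qquad
  \psi(T_i)\le2\sum_{j\ge i}\psi(A_{k_j})\le4\psi(A_{k_i}).
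\]
List $T_1$ first, then $T_2\setminus T_1$, and so on. If $k_i\le k<k_{i+1}$, then
the first $k$ points contain $T_i$, and $\psi(A_{k_i})<2\psi(A_k)$. Their cost is
therefore at most $(8\psi(A_k))^p$. For $k=n$, the cost is zero.
\end{proof}

\subsection{Proof of the main theorem}\label{sec:main-proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every $k<n$, compute a fractional solution satisfying \eqref{eq:computed},
and let $(S_u^k)_{u\in(0,1]}$ be the family given by Lemma~\ref{lem:rounding}.
Each family is nested, so it has at most $n$ distinct members. Form a pool
consisting of all these sets, the sets given by Lemma~\ref{lem:every}, and $X$.
Let $A_k$ be a cheapest member of the pool with at most $k$ points, and put
$a_k=\phi(A_k)$. The algorithm outputs the ordering given by
Lemma~\ref{lem:nesting}, so
\begin{equation}\label{eq:alg}
  \ALG^k\le8^pa_k .
\end{equation}
Part (ii) now follows from Lemma~\ref{lem:every}.

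In part (i), we may assume $K<n$, since budgets $k\ge n$ are never counted. Put
\[
  b_k=2\gamma\REL^k,\qquad s_k(u)=|S_u^k| .
\]
Both $(a_k)_{k\le K}$ and $(b_k)_{k\le K}$ are positive and nonincreasing. By
Lemma~\ref{lem:rounding}, the integral of $s_k$ is at most $k$. If
$j\ge s_k(u)$, then $S_u^k$ is a candidate for $A_j$, so
$a_j\le\phi(S_u^k)\le b_k/u$. The assumptions of Lemma~\ref{lem:counting} hold.

By \eqref{eq:alg}, a budget with $\ALG^k>\lambda\REL^k$ satisfies
$a_k>\lambda b_k/(2\gamma\cdot8^p)$. The number of such budgets $k\le K$ is
therefore at most
\[
  \frac{4K\cdot2\gamma\cdot8^p}\lambda=32^{p+1}\,\frac K\lambda .
\]
Together with \eqref{eq:relaxation}, this proves part (i).
\end{proof}

\section{Lower bounds}\label{sec:lower}

On the uniform metric, $\phi(C)=f(\one_{X\setminus C})$. Choosing $n-r$ centers
thus amounts to choosing $r$ points whose indicator vector has small norm. We
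need one norm for which this is hard for many values of $r$ simultaneously.

\subsection{Socially fair clustering}

We use the following theorem of Guruswami and Lee.

\begin{theorem}[\cite{GL18}]\label{thm:rainbow}
For all integers $q,s\ge2$ and every $\eta>0$, it is NP-hard to distinguish the
following two cases for an $sq$-uniform hypergraph.
\begin{enumerate}[label=(\alph*)]
\item The vertices can be colored with $q$ colors so that each color appears at
least $s-1$ times in every edge.
\item Every set containing at least an $\eta$ fraction of the vertices contains
an edge.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Apply Theorem~\ref{thm:rainbow} with $s=q$ and $\eta=1/q$. Put the uniform metric
on the $n$ vertices of the hypergraph. The groups are the edges and the
singletons, with unit weights. Then $\phi(C)$ is the largest number of
non-centers in a group, and it is at most $q^2$. Let $n/q\le r<n$.

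In case (b), every solution with at most $n-r$ centers misses an entire edge, so
its cost is $q^2$.

In case (a), let $j=\lceil qr/n\rceil\le q$. The $j$ largest color classes
contain at least $r$ vertices. Choose $r$ of them and make all other vertices
centers. In every edge, the remaining $q-j$ colors occupy at least $(q-j)(q-1)$
positions. Hence
\begin{equation}\label{eq:yes}
  \OPT^{n-r}\le q^2-(q-j)(q-1)\le(j+1)q\le\frac{3r}n\,q^2,
\end{equation}
where the last step uses $j+1\le qr/n+2$ and $qr/n\ge1$.

Now run the given algorithm with all budgets $n-r$ for $n/q\le r<n$, and accept
if any of its solutions costs less than $q^2$. This polynomial-time test never
accepts in case (b). Since $\mathrm P\ne\mathrm{NP}$, it must reject infinitely
many hypergraphs from case (a). On each of them, $\ALG^{n-r}=q^2$ for all these
$r$, and \eqref{eq:yes} gives the claimed ratios.
\end{proof}

\subsection{Norms given by an oracle}

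Hiding a cheap random set from a value oracle is a standard technique for
submodular functions; see \cite{SF11}. We hide a whole chain of sets, one for
each budget.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We may assume $h<n$. Let $f_0(v)$ be the sum of the $h$ largest values $|v_x|$.
Choose a uniformly random ordering $\sigma$ of $X$, and let $D_r$ consist of its
first $r$ points. Call $W\subseteq X$ \emph{balanced} if $|W|\le h$ and
\[
  |W\cap D_r|\le\frac{6hr}n\qquad\text{for all }h\le r<n .
\]
Define
\[
  f_\sigma(v)=\max_{W\text{ balanced}}\ \sum_{x\in W}|v_x| .
\]
Singletons are balanced, since $h^2\ge n$. Thus $f_\sigma$ is a monotone norm,
and $f_\sigma\le f_0$. For this norm and $h\le r<n$, the centers $X\setminus D_r$
show that
\begin{equation}\label{eq:planted}
  \OPT^{n-r}\le\frac{6hr}n .
\end{equation}

Fix a set $W$ of size $h$ and some $h\le r<n$, and let $t$ be the smallest
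integer greater than $6hr/n$. A union bound over the $t$-element subsets of $W$
gives
\[
  \Prob_\sigma\bigl[|W\cap D_r|\ge t\bigr]
  \le\binom ht\Bigl(\frac rn\Bigr)^t
  \le\Bigl(\frac{ehr}{nt}\Bigr)^t
  \le2^{-6h^2/n}\le(nQ)^{-6}.
\]
So $W$ is unbalanced with probability at most $n(nQ)^{-6}$.

Fix the random choices of the algorithm and run it with the oracle $f_0$. For
each query $v$, record a set of $h$ coordinates attaining $f_0(v)$. For each
$h\le r<n$, record $h$ points that are not centers in the output for budget
$n-r$. We have recorded at most $Q+n$ sets, all independent of $\sigma$. They are
all balanced except with probability at most
\[
  (Q+n)\,n\,(nQ)^{-6}\le\frac1n .
\]

If they are all balanced, then $f_\sigma$ agrees with $f_0$ on every query. The
algorithm therefore has the same run and the same outputs with the oracle
$f_\sigma$. The recorded non-centers show that $\ALG^{n-r}\ge h$ under
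$f_\sigma$, and \eqref{eq:planted} gives the claimed ratios. This happens with
probability at least $1-1/n$ over $\sigma$ and the choices of the algorithm. By
averaging, some fixed $\sigma$ achieves the same probability.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

\paragraph{The expected ratio.}
In \eqref{eq:experiment}, our ratio exceeds $\lambda$ with probability
$O(1/\lambda)$, and it is always $O(\sqrt K)$. Its expectation is therefore
$O(\log K)$. Summing the bounds of Theorem~\ref{thm:oracle} over $r$ shows that
this is optimal for polynomially many queries. For socially fair clustering, we
can add the $O(\log m/\log\log m)$-approximate solutions of \cite{MV21} to the
pool. The same integration then gives expected ratio $O(\log\log m)$. Summing the
bounds of Theorem~\ref{thm:np} gives $\Omega(\log q)$ for every constant $q$, so
no deterministic polynomial-time algorithm has a constant expected ratio for this
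problem unless $\mathrm P=\mathrm{NP}$. These lower bounds do not apply to
ordinary $k$-means, for which \cite{Roz26} asks about the expected ratio of
$k$-means++.

\paragraph{A minimax theorem for most budgets.}
Let $\mathcal W$ be a compact convex set of nonnegative weightings of $X$ that
contains a strictly positive one, and let $f(v)=\max_{w\in\mathcal W}\sum_xw(x)|v_x|$.
The minimax theorem, applied to the relaxation, shows that $\REL^k$ is at most
the largest optimum of a single weighted instance. Our proof thus gives
\[
  \min_{|C|\le k}\ \max_{w\in\mathcal W}\ \sum_xw(x)\,d(x,C)^p
  \ \le\ O(1/\delta)\cdot
  \max_{w\in\mathcal W}\ \min_{|C|\le k}\ \sum_xw(x)\,d(x,C)^p
\]
for all but $\delta K$ budgets $k\le K$. For most $k$, then, knowing the
weighting before choosing the centers improves the worst-case cost by only a
constant factor. For a prescribed $k$, the factor can be $k+1$, as shown by $k+1$
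equidistant points and the set of all probability weightings.

\paragraph{Running time.}
Our algorithm solves a convex program for every budget. We leave open whether,
for socially fair $k$-means, a sampling rule as simple and fast as $k$-means++
satisfies Theorem~\ref{thm:main}(i).

\begingroup
\small
\begin{thebibliography}{CKNY08}

\bibitem[ABB$^+$23]{ABB23}
F.~Abbasi, S.~Banerjee, J.~Byrka, P.~Chalermsook, A.~Gadekar, K.~Khodamoradi,
D.~Marx, R.~Sharma, and J.~Spoerhase.
Parameterized approximation schemes for clustering with general norm objectives.
In \emph{FOCS}, 2023.

\bibitem[ABV21]{ABV21}
M.~Abbasi, A.~Bhaskara, and S.~Venkatasubramanian.
Fair clustering via equitable group representations.
In \emph{FAccT}, 2021.

\bibitem[AGGN10]{AGGN10}
B.~Anthony, V.~Goyal, A.~Gupta, and V.~Nagarajan.
A plant location guide for the unsure: Approximation algorithms for min-max
location problems.
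\emph{Mathematics of Operations Research}, 35(1), 2010.

\bibitem[AV07]{AV07}
D.~Arthur and S.~Vassilvitskii.
$k$-means++: The advantages of careful seeding.
In \emph{SODA}, 2007.

\bibitem[BCMN14]{BCMN14}
S.~Bhattacharya, P.~Chalermsook, K.~Mehlhorn, and A.~Neumann.
New approximability results for the robust $k$-median problem.
In \emph{SWAT}, 2014.

\bibitem[CGTS02]{CGTS02}
M.~Charikar, S.~Guha, \'E.~Tardos, and D.~B. Shmoys.
A constant-factor approximation algorithm for the $k$-median problem.
\emph{Journal of Computer and System Sciences}, 65(1), 2002.

\bibitem[CKNY08]{CKNY08}
M.~Chrobak, C.~Kenyon, J.~Noga, and N.~E. Young.
Incremental medians via online bidding.
\emph{Algorithmica}, 50(4), 2008.

\bibitem[CMV22]{CMV22}
E.~Chlamt\'a\v{c}, Y.~Makarychev, and A.~Vakilian.
Approximating fair clustering with cascaded norm objectives.
In \emph{SODA}, 2022. arXiv:2111.04804.

\bibitem[CS19]{CS19}
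D.~Chakrabarty and C.~Swamy.
Approximation algorithms for minimum norm and ordered optimization problems.
In \emph{STOC}, 2019.

\bibitem[GJ21]{GJ21}
D.~Goyal and R.~Jaiswal.
Tight FPT approximation for socially fair clustering.
arXiv:2106.06755, 2021.

\bibitem[GL18]{GL18}
V.~Guruswami and E.~Lee.
Strong inapproximability results on balanced rainbow-colorable hypergraphs.
\emph{Combinatorica}, 38(3), 2018.

\bibitem[GLS88]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem[GSV21]{GSV21}
M.~Ghadiri, S.~Samadi, and S.~Vempala.
Socially fair $k$-means clustering.
In \emph{FAccT}, 2021.

\bibitem[GSV22]{GSV22}
M.~Ghadiri, M.~Singh, and S.~Vempala.
Constant-factor approximation algorithms for socially fair $k$-clustering.
arXiv:2206.11210, 2022.

\bibitem[LNRW10]{LNRW10}
G.~Lin, C.~Nagarajan, R.~Rajaraman, and D.~P. Williamson.
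A general approach for incremental approximation and hierarchical clustering.
\emph{SIAM Journal on Computing}, 39(8), 2010.

\bibitem[LV92]{LV92}
J.-H. Lin and J.~S. Vitter.
Approximation algorithms for geometric median problems.
\emph{Information Processing Letters}, 44(5), 1992.

\bibitem[MP03]{MP03}
R.~R. Mettu and C.~G. Plaxton.
The online median problem.
\emph{SIAM Journal on Computing}, 32(3), 2003.

\bibitem[MV21]{MV21}
Y.~Makarychev and A.~Vakilian.
Approximation algorithms for socially fair clustering.
In \emph{COLT}, 2021. arXiv:2103.02512.

\bibitem[Ple87]{Ple87}
J.~Plesn\'ik.
A heuristic for the $p$-center problem in graphs.
\emph{Discrete Applied Mathematics}, 17(3), 1987.

\bibitem[Roz26]{Roz26}
V.~Rozho\v{n}.
Randomizing the number of centers in $k$-means++.
arXiv:2607.26202, 2026.

\bibitem[RZ22]{RZ22}
A.~Rubinstein and J.~Zhao.
Budget-smoothed analysis for submodular maximization.
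In \emph{ITCS}, 2022.

\bibitem[SF11]{SF11}
Z.~Svitkina and L.~Fleischer.
Submodular approximation: Sampling-based algorithms and lower bounds.
\emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem[You94]{You94}
N.~E. Young.
The $k$-server dual and loose competitiveness for paging.
\emph{Algorithmica}, 11(6), 1994.

\end{thebibliography}
\endgroup

\end{document}
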